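# Finite-Memory Primary-Secondary User Cooperation Policies under Unknown Primary Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cognitive radio network, secondary users (SUs) can spend power to speed up the primary user (PU) and thereby gain idle slots. The known optimal sensing-based policy is memoryless, but it must be told the PU arrival rate. We ask how many memory states a randomized, time-invariant sensing policy needs to come within $\varepsilon$ of the optimal SU utility at every load in a compact interval. Sensing is perfect, the SUs are backlogged, and PU arrivals are i.i.d. with an unknown law of bounded second moment. The answer changes at $r_0$, the rate that the PU can sustain unaided. Suppose that the interval lies strictly between $r_0$ and the stability limit, and that the optimal SU rates are unique and piecewise analytic in the load. Then a number of states independent of $\varepsilon$ suffices if and only if those rates are algebraic functions of the load. In particular, bounded memory suffices for $\alpha$-fairness on all such intervals of all networks if and only if $\alpha$ is rational. The policies work by filling and draining the PU queue so that it solves polynomial equations. On an interval below $r_0$, a single interior corner of the optimal weighted sum throughput raises the requirement to $\varepsilon^{-1+o(1)}$ states.

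## I. Introduction

Cooperation gives the secondary users (SUs) of a cognitive radio network some control over the availability of the licensed channel. If they assist the primary user (PU), its queue empties more often, but they have less power left for their own packets. The best compromise depends on the PU load.

Urgaonkar and Neely [2] approach this compromise without knowing the load. Their algorithm stores a real-valued virtual queue, and it assumes that the load is below the unaided service rate $r_0$ of the PU. Chatzidiamantis, Matskani, Georgiadis, Koutsopoulos and Tassiulas [1] remove that assumption. They show that the entire rate region is reached by policies that react only to the current sensing result, busy or idle. These policies have no memory, but the PU must announce its arrival rate. It is natural to ask how much memory can replace the announcement.

Work on finite-memory inference [3]–[5] suggests that the answer should grow with the required accuracy. For example, an $M$-state machine that watches a coin estimates its bias with mean squared error of order $1/M$ at best [4]. Mossel and Peres [6] studied the related task of turning a coin of unknown bias $p$ into one of bias $g(p)$. Finite automata can do this only for rational $g$. Pushdown automata can do it only for algebraic $g$, and they succeed for some non-rational functions such as $\sqrt p$. Memory in partially observed queues has also been studied, with regard to capacity regions [7] and admission control [8].

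The SUs differ from a passive observer because they influence the queue that they sense. Using the environment as memory is an established idea [9], and a finite-state process coupled to a queue is a form of probabilistic one-counter automaton [10]. Here, however, the counter moves with unseen arrivals of unknown law, and nothing is observed until it reaches zero. We study what can still be computed with it.

The contributions are the following.

1. For loads strictly between $r_0$ and the largest assisted service rate, a bounded automaton can simulate, to any accuracy, a coin whose bias is any piecewise analytic algebraic function of the load (Theorem 4).
2. On compact intervals strictly between $r_0$ and the stability limit, unique and piecewise analytic optimal SU rates can be approached with bounded memory exactly when they are algebraic (Theorem 5). Bounded memory always suffices there for weighted sums, the minimum rate and proportional fairness. For $\alpha$-fairness it suffices in every network exactly when $\alpha$ is rational (Corollary 6).
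3. The threshold $r_0$ is sharp. On an interval below it, one interior corner of the optimal weighted sum throughput costs $\varepsilon^{-1+o(1)}$ states (Theorem 8). Adaptation is thus cheaper in the heavily loaded regime opened by [1] than in the lightly loaded one.

Section II gives the model. Sections III and IV treat loads above and below $r_0$, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. System Model Parameters

We use the slotted model of [1], with perfect sensing and backlogged SUs. SU $s$ has finitely many power levels $P_s(i)$, with $P_s(0)=0$, and an average power budget $\hat P_s>0$. A control is a pair $(s,i)$.

- In an idle slot, SU $s$ sends its own packet at level $i$ and succeeds with probability $r_s(i)$. Here $r_s(0)=0$, and $r_s(i)>0$ for some $i$.
- In a busy slot, SU $s$ assists at level $i$, and the PU succeeds with probability $r_p(s,i)\ge r_p(s,0)=r_0$. We put $r_{\max}=\max r_p(s,i)$.

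The PU queue starts empty and obeys
$$Q(t+1)=(Q(t)-S(t))^++A(t),\tag{1}$$
where $S(t)$ indicates a PU success. The arrivals $A(t)$ are i.i.d. with mean $\lambda$, called the load. We fix $V\ge1$ and consider all arrival laws with $\mathbb E A^2\le V$.

### B. Available Controls and Finite-State Policies

An *$M$-state policy* has $M$ memory states, one of which is initial. In each slot it senses whether $Q(t)>0$. It then draws its control and its next state from a distribution that depends only on its present state and the sensing result. As in [3], [4], randomization is free and there is no external clock. The class $\mathcal C_0$ of [1] corresponds to $M=1$.

### C. Admissible Policies, Rate Region and Memory Requirement

A policy is *admissible* if the PU queue is mean-rate stable and all power budgets are met. Let $\mathcal X$ be the polytope of probability vectors $x=(x(b,s,i),x(e,s,i))$ with
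$$\sum_iP_s(i)\big(x(b,s,i)+x(e,s,i)\big)\le\hat P_s\quad\text{for all }s.$$
The entries are the frequencies of the controls in busy and idle slots. Define
$$\rho(x)=\sum_{s,i}r_p(s,i)x(b,s,i),\qquad \bar r_s(x)=\sum_ir_s(i)x(e,s,i).$$
By [1, Prop. 1, Cor. 2, Thm. 4], the stability limit is $\hat\lambda=\max_{\mathcal X}\rho$. For $\lambda<\hat\lambda$, the SU rate vectors of admissible policies form the set
$$\mathcal R(\lambda)=\{\bar r(x):x\in\mathcal X,\ \rho(x)=\lambda\}.$$

The utility $f$ is concave, nondecreasing and continuous, with values in $[-\infty,\infty)$. We assume $f(r)>f(0)$ whenever all entries of $r$ are positive. Let $F(\lambda)=\max_{\mathcal R(\lambda)}f$.

Fix a compact interval $\Lambda\subset(0,\hat\lambda)$. The *memory requirement* $M_\Lambda(\varepsilon)$ is the least $M$ for which a single $M$-state policy is admissible, and has utility at least $F(\lambda)-\varepsilon$, under every arrival law with load $\lambda\in\Lambda$.

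A continuous function is *piecewise analytic* if its domain splits into finitely many closed intervals, on each of which it agrees with a function analytic on a neighborhood of that interval. It is *piecewise algebraic* if, in addition, each piece $g$ satisfies $G(\lambda,g(\lambda))=0$ for some nonzero real polynomial $G$. For vectors these terms apply to each entry.

## III. Characterization of the Memory Requirement above $r_0$

We first determine which coins can be obtained from the PU queue. We then use these coins to choose among memoryless policies.

### A. Coins Obtained from the PU Queue

A *sampler* is a finite-state subroutine that starts just after an idle slot, stops in an idle slot, and returns one of finitely many values. For each $\lambda_+<r_{\max}$, its mean duration must be bounded over all arrival laws with load at most $\lambda_+$. Successive calls are independent, because each starts from a fresh batch of arrivals.

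Let $J\subset(0,r_{\max})$ be a compact interval. A probability vector $p(\lambda)$ is *computable on $J$* if there is a sequence of samplers, with a common bound on their numbers of states, that has the following property. Whenever the $n$th sampler is run under an arrival law of load $\lambda_n$, and $\lambda_n\to\lambda\in J$, its output law tends to $p(\lambda)$. The $\lambda_n$ need not lie in $J$. A scalar $g$ is computable if $(g,1-g)$ is.

By randomizing their assistance, the SUs can serve the PU at any rate $\mu\in[r_0,r_{\max}]$. The $n$th sampler is built from three operations.

- A *fill phase* serves at rate $\mu$ for a geometric time of mean $n$ and ignores the sensor.
- A *drain phase* does the same, but ends early if it senses an idle slot.
- A *flush* serves at rate $r_{\max}$ until it senses an idle slot.

Each takes one state, whatever $n$ is.

**Proposition 1.** *Let $r_0\le a<b<c<r_{\max}$ and $a>0$.*

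*(i) The function $(\lambda-a)/(b-a)$ is computable on $[a,b]$.*

*(ii) A vector that is computable on $[a,b]$ and on $[b,c]$ is computable on $[a,c]$.*

*(iii) The output of a bounded number of calls to computable vectors is computable. The same holds for this output conditioned on an event whose probability is positive throughout the interval.*

*Proof:* See Appendix A. ∎

These operations give only piecewise rational functions. To go further, we interrupt the drain phases by new fill phases and keep a sign in memory.

Take rates in $[r_0,r_{\max}]$ with $\mu_0>\max J$ and $\min J>\mu_1\ge\mu_j$ for $2\le j\le m$. Put $d=\mu_0-\lambda$ and $\ell_j=\lambda-\mu_j$. Let $H_0,H_1$ be real polynomials in $u_1,\dots,u_m$ of degree at most $D$, where $D\ge1$. Assume that the absolute values of all their coefficients sum to at most $1/(4D)$. Consider the equation
$$1-\theta d=K(u),\qquad K=\frac{H_1}{1-H_0},\qquad u_j=\frac1{1+\theta\ell_j}.\tag{2}$$
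This is a signed version of the classical Lundberg equation.

**Proposition 2.** *For $\lambda\in J$, equation (2) has a unique root $\theta(\lambda)>0$. Any rational function of $(\lambda,\theta(\lambda))$ that has a nonvanishing denominator and values in $(0,1)$ on $J$ is computable on $J$.*

*Proof:* See Appendix B. ∎

The load enters (2) only through the speeds $d$ and $\ell_j$, so the equation has a very special form. Nevertheless, its roots generate every analytic algebraic function locally.

**Proposition 3.** *Let $g$ be analytic and algebraic near $\lambda_0\in(r_0,r_{\max})$. There are an interval $J$ with $\lambda_0$ in its interior, and an equation (2), such that $g$ equals on $J$ a rational function of $(\lambda,\theta(\lambda))$ with nonvanishing denominator.*

**Theorem 4.** *Every piecewise algebraic probability vector on a compact interval in $(r_0,r_{\max})$ is computable.*

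*Proof:* Both statements are proved in Appendix C. ∎

### B. Near-Optimal Policies with Bounded Memory

The policies run in cycles. A sampler selects one of finitely many memoryless policies, the SUs follow it for a much longer time, and a flush ends the cycle.

**Theorem 5.** *Let $\Lambda\subset(r_0,\hat\lambda)$ be a compact interval.*

*(i) If there is a piecewise algebraic choice $r^*(\lambda)$ of optimal rates on $\Lambda$, then $\sup_{\varepsilon>0}M_\Lambda(\varepsilon)<\infty$.*

*(ii) If the optimal rate vector $r^*(\lambda)$ is unique for each $\lambda\in\Lambda$ and $\sup_{\varepsilon>0}M_\Lambda(\varepsilon)<\infty$, then each entry of $r^*$ satisfies a nonzero polynomial equation $G(\lambda,r^*_s(\lambda))=0$ on $\Lambda$.*

*Hence, when $r^*$ is unique and piecewise analytic, bounded memory suffices if and only if $r^*$ is piecewise algebraic.*

The $\alpha$-fair utility [11], for $\alpha>0$, is $\sum_sw_sr_s^{1-\alpha}/(1-\alpha)$ with positive weights. For $\alpha=1$ it is $\sum_sw_s\log r_s$.

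**Corollary 6.** *In every network, and for every compact interval $\Lambda\subset(r_0,\hat\lambda)$, the requirement $M_\Lambda$ is bounded if $f$ is piecewise linear or is $\alpha$-fair with rational $\alpha$. There are a network with three SUs and such an interval on which $M_\Lambda$ is unbounded for every irrational $\alpha>0$, with equal weights.*

*Proof:* Both statements are proved in Appendix D. ∎

*Remark 7.* Only the number of states stays fixed as $\varepsilon\to0$. The phases become longer, and the PU backlog during a measurement grows with them. Also, Theorem 4 concerns approximate simulation on compact intervals. It makes no claim about exact simulation on $(0,1)$ in the sense of [6].

## IV. The Memory Requirement below $r_0$

If $\lambda<r_0$, the queue drifts downward under every control, so fill phases no longer work. A policy could still wait for rare, long busy periods and try to exploit them. The next result shows that this cannot improve the exponent obtained with an ordinary counter.

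Let $f$ be a weighted sum. Then $F$ is concave and piecewise linear. A *corner* is a point where its slope changes.

**Theorem 8.** *Let $f$ be a weighted sum, and suppose that $F$ has a corner $\lambda^*<r_0$ in the interior of $\Lambda$. For every $\gamma>0$,*
$$M_\Lambda(\varepsilon)=\Omega(\varepsilon^{-1+\gamma})\qquad(\varepsilon\to0).$$
*If $\Lambda\subset(0,r_0)$, then also $M_\Lambda(\varepsilon)=O(1/\varepsilon)$, and so $M_\Lambda(\varepsilon)=\varepsilon^{-1+o(1)}$.*

*Proof:* See Appendix E. ∎

The lower bound uses arrival laws with polynomial tails. We do not claim the same exponent when the arrivals are known to be Bernoulli.

## V. Numerical Examples

The simulations of [1] use five SUs with budgets $0.15$ and power levels $0,0.25,0.5,0.75,1$. At power $P$ the PU succeeds with probability $0.4+0.4P$. The SU success probabilities are $0,0.3,0.5,0.8,1$. Thus $r_0=0.4$ and $\hat\lambda=0.7$. For the sum rate, the linear program gives
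$$F(\lambda)=\min\{0.8-0.5\lambda,\ 0.875-1.25\lambda\}.$$
The corner is at $0.1$, so the interval $[0.05,0.35]$ requires $\varepsilon^{-1+o(1)}$ states.

Now let SU packets succeed with probability one at every positive power. Then
$$F(\lambda)=\min\{1-1.25\lambda,\ 1.4-2\lambda\}.$$
There is again one corner, but it lies at $8/15>r_0$. A fixed number of states serves all of $[0.45,0.65]$ at any accuracy.

## VI. Conclusions

On compact intervals between the unaided service rate and the stability limit, the PU need not announce its load if the optimal rates are piecewise algebraic. Its own queue can do the computation for a controller of fixed size. Below the unaided rate, even a piecewise linear optimum can require almost $1/\varepsilon$ states. The smallest sufficient number of states, the effect of a PU delay constraint, and imperfect sensing remain to be studied.

## Appendix A: Proof of Proposition 1

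Consider a finite list of phases, run under loads $\lambda_n\to\lambda$. Draw $S(t)$ at the current service rate in idle slots too. This does not alter (1).

The phase timers, divided by $n$, converge to independent unit exponentials. The centered partial sums of $A(t)-S(t)$ form a martingale with variance at most $V+1$ per slot. By Doob's inequality they are uniformly $o(n)$ in probability over $O(n)$ slots. By (1), $Q$ is within one packet of the free walk reflected at zero. Hence, with time and space scaled by $n$, it converges to the reflected path that has velocity $\lambda-\mu$ in a phase of rate $\mu$.

The queue falls by at most one packet per slot. The outcome of a drain phase therefore converges whenever the unreflected limit path in that phase almost surely either stays positive or becomes negative.

If a sampler has not ended in an idle slot, we append a flush. From backlog $Q$, its mean duration is at most $1+\mathbb EQ/(r_{\max}-\lambda)$.

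(i) Fill at rate $a$ and then drain at rate $b$. Return 1 if the drain phase senses no idle slot. With independent unit exponentials $E_1,E_2$, the limiting probability is
$$\Pr\{(\lambda-a)E_1>(b-\lambda)E_2\}=\frac{\lambda-a}{b-a}.$$

(ii) Run the same experiment with both rates equal to $b$. If $\lambda\ne b$, it finds the sign of $\lambda-b$ with probability tending to one. Call the corresponding sampler. If $\lambda=b$, both samplers have the correct limit.

(iii) The output law is a polynomial in the laws of the calls. To condition, repeat until the event occurs. A forced stop with probability $1/n$ per round bounds the mean duration and does not change the limit. ∎

## Appendix B: Proof of Proposition 2

*The root.* The coefficient bound gives $|K|\le1/2$ and $\sum_j|\partial_jK|\le1$ on $[-1,1]^m$. So a positive root exists, and every positive root has $\theta\ge1/(2d)$. Since $|du_j/d\theta|=u_j(1-u_j)/\theta$, on that range
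$$|dK/d\theta|\le1/(4\theta)\le d/2.$$
The root is therefore unique, and it is continuous in $\lambda$.

*The experiment.* Set the sign to $+1$, fill at rate $\mu_1$, and drain at rate $\mu_0$. If a drain phase senses an idle slot, stop and report the sign. If its timer expires first, carry out the following interruption.

Draw a monomial of $H_0$ or $H_1$, each with probability equal to the absolute value of its coefficient. With the remaining probability, abort and report 0. Otherwise multiply the stored sign by the sign of the coefficient, and run one fill phase at rate $\mu_j$ for each factor $u_j$. After a monomial of $H_0$, draw again. After a monomial of $H_1$, start a new drain phase.

Steps that take no slot are absorbed into the transition probabilities. The number of phases has a geometric tail, so the limit in Appendix A applies.

In that limit, let $Y$ be the rise during an interruption and $\sigma$ its sign factor, with $\sigma=0$ on abortion. Then
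$$\mathbb E[\sigma e^{-\theta Y}]=\sum_{k\ge0}H_0^kH_1=K(u),\qquad \mathbb E|\sigma|\le\tfrac12 .$$
The expected report $h(x)$ from a drain phase that starts at level $x$ with positive sign satisfies
$$h(x)=e^{-x/d}+\int_0^{x/d}e^{-v}\,\mathbb E[\sigma h(x-vd+Y)]\,\mathrm dv.$$
The right side is a contraction in the supremum norm. Substitution, using (2), shows that $e^{-\theta(\lambda)x}$ is its fixed point. Averaging over the first fill phase gives the expected report $u_1$.

Return 1 for a positive report, 0 for a negative report, and a fair bit otherwise. This computes $p=(1+u_1)/2$. By Proposition 1, the increasing affine function $c$ that maps $J$ onto $[0,1]$ is also computable.

*Rational functions of the root.* We claim that the arc $\{(c(\lambda),p(\lambda))\}$ is the whole zero set in $[0,1]^2$ of some polynomial $Z$. For any point of the square, recover $\lambda$ from $c$ and put
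$$u_1=2p-1,\qquad u_j=\frac{u_1\ell_1}{u_1\ell_1+(1-u_1)\ell_j}.$$
The denominators are at least $\ell_1$, so $|u_j|\le1$. Obtain $Z$ by clearing the nonvanishing denominators in
$$u_1\big(d+\ell_1(1-K(u))\big)-d.$$
At a zero we have $0<u_1<1$, and then $\theta=(1-u_1)/(u_1\ell_1)$ is a positive root of (2). Conversely, the root of (2) gives a zero. This proves the claim.

On the arc, write the target as $U/W$ with polynomials $U,W$ in $(c,p)$ and $W\ne0$. The polynomials $N_1=UW$ and $N_0=W^2-UW$ are positive on the arc. By compactness, adding a large multiple of $Z^2$ makes both positive on the whole square, without changing them on the arc.

We finish with the block construction of [6]. A polynomial that is positive on the square has positive coefficients in the tensor Bernstein basis of any sufficiently high degree $k$. Toss each of the two coins $k$ times. Return $i\in\{0,1\}$ with probability equal to the Bernstein coefficient of $N_i$ indexed by the two head counts, divided by a large common constant. If nothing is returned, repeat. The bias is $N_1/(N_0+N_1)=U/W$, and $k$ does not depend on $n$. ∎

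## Appendix C: Proofs of Proposition 3 and Theorem 4

Write $\tau=\lambda-\lambda_0$.

*Step 1: reduction to a simple eigenvalue.* Take a relation $G(\tau,g)=0$ of least degree in $g$. Then $\partial_2G(\tau,g(\tau))$ vanishes at 0 to some finite order $k$. Write $g=g_0+\tau^{k+1}v$, where $g_0$ is the Taylor polynomial of degree $k$. Taylor expansion in the second argument shows that
$$\tilde G(\tau,Y)=\tau^{-2k-1}G(\tau,g_0+\tau^{k+1}Y)$$
is a polynomial, that $\tilde G(\tau,v)=0$, and that $\tilde G(0,\cdot)$ has degree exactly one.

Choose $v_*\ne v(0)$ and expand $\tilde G(\tau,v_*+Y)=\sum_{i=0}^qe_i(\tau)Y^i$. Here $e_0(0)e_1(0)\ne0$. The function $w=e_0/(v-v_*)$ is a root of the monic polynomial
$$W^q+\sum_{i\ge1}e_ie_0^{i-1}W^{q-i}.$$
At $\tau=0$ this root equals $-e_1(0)$ and is simple.

Let $\Omega(\tau)$ be the companion matrix. It is polynomial in $\tau$ and has $w$ as a simple eigenvalue near 0. Let $\Pi(\tau)$ be the corresponding real analytic spectral projector, which has rank one. Since $g=g_0+\tau^{k+1}(v_*+e_0/w)$, it suffices to represent $w$.

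*Step 2: a commuting matrix with real poles.* We use a commutator device familiar from Lax pairs [12]. Choose $h>0$ so that $\Pi$ is analytic on $(-h,h)$ and $\lambda_0\pm h\in(r_0,r_{\max})$. Define
$$\Gamma(b)=\left(1,\ \left[\frac{\Omega(\tau)-\Omega(b)}{\tau-b},\,\Pi(b)\right]\right).$$
The commutator is regarded as a matrix polynomial in $\tau$, of bounded degree. So $\Gamma$ is an analytic curve in a finite-dimensional space. Let its span have dimension $N-1$. By analyticity, its values on $(-h,0)$ have the same span.

Choose $b_2,\dots,b_N\in(-h,0)$ so that the $\Gamma(b_j)$ form a basis in which every coordinate of $\Gamma(0)$ is nonzero. This is possible because $\Gamma(0)\neq0$ can be completed to a basis by such values. Each determinant in Cramer's rule is therefore a nonzero analytic function of $(b_2,\dots,b_N)$.

For small $\delta>0$, put $b_1=-\delta$ and $c_1=2$. Determine $c_2,\dots,c_N$ by $\sum_{j=1}^Nc_j\Gamma(b_j)=0$. All $c_j$ have nonzero limits as $\delta\to0$. Set
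$$\Phi(\tau)=\sum_{j=1}^N\frac{c_j\Pi(b_j)}{\tau-b_j}.$$
Since $\Omega(b_j)$ commutes with $\Pi(b_j)$, the choice of the $c_j$ gives $[\Omega(\tau),\Phi(\tau)]=0$.

*Step 3: an equation of the form (2).* Write $c_j\Pi(b_j)=p_jq_j^{\mathsf T}$, with vectors that stay bounded as $\delta\to0$. Let $E_{ij}=q_i^{\mathsf T}p_j$, so that $E_{jj}=c_j$. Introduce a variable $y$ and put
$$z=\tau+y,\qquad u_j=\frac y{z-b_j},\qquad \chi=\prod_j(1-u_j),\qquad \chi_j=\prod_{i\ne j}(1-u_i).$$
Note that $\chi/(\tau-b_j)=\chi_j/(z-b_j)$. Sylvester's determinant identity and expansion in principal minors give
$$\Delta:=\det\big(I-\delta\chi\Phi(\tau)\big)\prod_j(z-b_j)=\sum_{U\subseteq\{1,\dots,N\}}(-\delta)^{|U|}\det E_U\prod_{j\in U}\chi_j\prod_{j\notin U}(z-b_j).\tag{3}$$
Replacing every $\chi_j$ by 1 on the right gives
$$\Delta_0(z)=\det\big(zI-\operatorname{diag}(b_j)-\delta E\big)=\prod_j(z-a_j).$$
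The $b_j$ stay separated as $\delta\to0$. Hence the $a_j$ are real, and $a_j=b_j+\delta c_j+O(\delta^2)$. In particular $a_1=\delta+O(\delta^2)$ is positive, and $b_1=-\delta$ is the largest of all the other $a_j$ and $b_j$.

The term of $1-\Delta/\Delta_0$ indexed by a nonempty $U$ contains the factor $1-\prod_{j\in U}\chi_j$. Every monomial of this factor contains some $u_i$, and $i\notin U$ if $|U|=1$. Take out one such $u_i$ and expand
$$u_i\,\frac{\prod_{j\notin U}(z-b_j)}{\Delta_0(z)}=y\,\frac{\prod_{j\notin U}(z-b_j)}{(z-b_i)\Delta_0(z)}$$
in partial fractions in $z$. All poles are simple. The result is a linear combination of $u_i$ and the variables $\tilde u_j=y/(z-a_j)$.

Its coefficients are $O(1/\delta)$, because the only small gap between poles is $|a_i-b_i|\asymp\delta$. If $|U|=1$, the factor $z-b_i$ cancels and the coefficients are $O(1)$. After multiplication by $\delta^{|U|}$, they are $O(\delta)$ in both cases. Thus
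$$\Delta/\Delta_0=1-H_0-\tilde u_1H_1,\tag{4}$$
where $H_0,H_1$ are polynomials in $u_1,\dots,u_N,\tilde u_2,\dots,\tilde u_N$. They have degree at most $N^2$ and coefficients $O(\delta)$.

Take the drain rate $\lambda_0+a_1$, and the fill rates $\lambda_0+b_j$ for $j\ge1$ and $\lambda_0+a_j$ for $j\ge2$. For small $\delta$, and a small interval $J$ around $\lambda_0$, all conditions preceding (2) hold. With $y=1/\theta$, the variables of $H_0,H_1$ are exactly those in (2), and $1/\tilde u_1=1-\theta d$. So (4) reads
$$\frac{\Delta}{y\prod_{j\ge2}(z-a_j)}=(1-H_0)(1-\theta d)-H_1 .$$
Hence $\Delta=0$ at $\theta=\theta(\lambda)$. At that point $0<\chi<1$. By (3), the number $1/\chi>1$ is an eigenvalue of $\delta\Phi(\tau)$.

*Step 4: recovery of $w$.* As $\delta\to0$, we have $\delta\Phi(0)\to2\Pi(0)$. Fix a small $\delta$ and then shrink $J$. On $J$, the matrix $\delta\Phi(\tau)$ has one simple eigenvalue near 2, with projector $\tilde\Pi$ near $\Pi(0)$. Its other eigenvalues have modulus below $1/2$. The simple eigenvalue must therefore be $1/\chi$, and
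$$\tilde\Pi=\frac{\operatorname{adj}(\chi^{-1}I-\delta\Phi)}{\operatorname{tr}\operatorname{adj}(\chi^{-1}I-\delta\Phi)}$$
is rational in $(\lambda,\theta(\lambda))$ with nonvanishing denominator.

Since $\Omega$ commutes with $\Phi$, it preserves the range of $\tilde\Pi$. Thus $\operatorname{tr}(\Omega\tilde\Pi)$ is an eigenvalue of $\Omega(\tau)$. It is close to the simple eigenvalue $w(0)$, so it equals $w(\tau)$. This proves Proposition 3. ∎

*Proof of Theorem 4.* By compactness and Proposition 1(ii), it suffices to treat a short interval on one side of each point $\lambda_0$. Let its length be $\eta$, and put $c=|\lambda-\lambda_0|/\eta$.

Each $p_i/2$ either vanishes identically on this interval or equals $|\lambda-\lambda_0|^kg(\lambda)$, with $g$ analytic, algebraic and positive at $\lambda_0$. For small $\eta$, the function $\eta^kg$ has values in $(0,1)$. It is computable by Propositions 3 and 2. Hence so is $p_i/2=c^k\cdot\eta^kg$.

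Choose $i$ uniformly, accept it with probability $p_i/2$, and repeat until acceptance. The output law is $p$. ∎

## Appendix D: Proofs of Theorem 5 and Corollary 6

*Theorem 5(i).* Triangulate the polytope $\mathcal Y=\{(\rho(x),\bar r(x)):x\in\mathcal X\}$ and lift its vertices to $\mathcal X$. This gives a continuous piecewise affine section. An analytic arc meets a hyperplane finitely often or lies in it. So $(\lambda,r^*(\lambda))$ lifts to a piecewise algebraic curve $x(\lambda)$. Its busy mass $q_b$ is positive because $\lambda>0$.

Take $\hat x\in\mathcal X$ with $\rho(\hat x)=\hat\lambda$, and let $x_{\rm off}$ be a point mass on a silent idle control. The curve
$$x^\circ(\lambda)=(\lambda/\hat\lambda)\hat x+(1-\lambda/\hat\lambda)x_{\rm off}$$
has load $\lambda$, positive idle mass, and slack in every budget. Positive rates for all SUs are thus feasible. Hence $r^*\ne0$, and the idle mass $q_e$ of $x(\lambda)$ is positive too.

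We next express $x(\lambda)$ by time-sharing among memoryless policies. Fix $\lambda_0\in\Lambda$, and let $\nu$ be the busy control distribution of $x(\lambda_0)$. Its service rate is $\lambda_0/q_b(\lambda_0)>\lambda_0$. For each control $a$, let $\nu_a=(1-\gamma)\nu+\gamma\mathbf 1_a$. Choose $\gamma>0$ so small that all their service rates $\mu_a$ exceed $\lambda_0$. Put
$$y_a(\lambda)=\frac{x(b,a)-(1-\gamma)q_b(\lambda)\nu(a)}\gamma,\qquad t_{a,a'}(\lambda)=\frac{y_a\mu_a}\lambda\cdot\frac{x(e,a')}{q_e(\lambda)}.$$
Near $\lambda_0$ the $y_a$ are nonnegative, and $\sum_ay_a\nu_a=x(b,\cdot)$. It follows that the $t_{a,a'}$ sum to one.

Let policy $(a,a')$ use $\nu_a$ in busy slots and $a'$ in idle slots. Its busy fraction is $\lambda/\mu_a$. The $t$-weighted average of the frequency vectors of these policies is therefore $x(\lambda)$.

A piecewise linear partition of unity combines these local formulas. We obtain finitely many memoryless policies and a piecewise algebraic weight vector on $\Lambda$. A policy has positive weight only where its service rate exceeds $\lambda$. Do the same for $x^\circ$. Both weight vectors are computable by Theorem 4.

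In each cycle, call the $n$th sampler for $x$ with probability $1-\eta$, and that for $x^\circ$ otherwise. Run the selected policy for a geometric time of mean $T_n$, and flush. Choose $T_n\to\infty$ so that the samplers take $o(T_n)$ slots on average, uniformly over loads in $\Lambda$. The number of states is bounded independently of $n$ and $\eta$.

Let $\lambda_n\to\lambda$. If the selected policy has service rate $\mu$, its expected number $n_b$ of busy slots satisfies
$$\mu n_b=\lambda_n(T_n+1)-\mathbb EQ_{\rm end}.$$
When $\mu>\lambda$, Doob's inequality gives $\mathbb EQ_{\rm end}=O(\sqrt{T_n})$. Then $n_b/T_n\to\lambda/\mu$, and the flush takes $o(T_n)$ slots on average. Any other policy is selected with probability $o(1)$ and takes $O(T_n)$ slots on average, including its flush.

The cycles are i.i.d. with finite mean and each empties the queue, so the queue is stable. By the renewal-reward theorem, the control frequencies tend to $(1-\eta)x(\lambda)+\eta x^\circ(\lambda)$. The sequence of arrival laws was arbitrary and $\Lambda$ is compact, so the convergence is uniform.

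First choose $\eta$ so that the limit loses at most $\varepsilon/2$ in utility. Then choose $n$ so that the remaining error costs at most $\varepsilon/2$ and fits within the power slack. ∎

*Theorem 5(ii).* Fix $M$ and take Bernoulli arrivals. In a busy slot, let the $M\times M$ matrices $B_{-1},B_0,B_1$ give the state transitions in which the queue changes by $-1,0,1$. Their entries are polynomial in $\lambda$ and the policy's probabilities.

The first-passage matrix $G$ to the next lower level is the minimal nonnegative solution of $G=B_{-1}+B_0G+B_1G^2$ [13]. The vector of mean passage times is the minimal solution in $[0,\infty]^M$ of
$$v=\mathbf 1+(B_0+B_1+B_1G)v.$$
Indeed, a path that has not yet descended splits uniquely into level steps, unmatched up-steps and completed upward excursions.

These quantities determine the chain of memory states at idle slots and the mean time between such slots. The rate of an SU is a sum over the closed classes of this chain. Each term is the probability of entering the class, times its stationary mean reward per step, divided by its stationary mean step duration. Infinite mean durations and endless busy periods contribute zero.

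All of this can be expressed by first-order formulas over the reals. By the Tarski–Seidenberg theorem [14], $\bar r_s$ is a semialgebraic function of the policy and $\lambda$. Its graph is thus described by the signs of finitely many polynomials.

For a fixed policy, the graph in the $(\lambda,\bar r_s)$ plane has no interior. It therefore lies in the zero set of the product of those polynomials that do not vanish identically for this policy. This product is nonzero, and its degree is bounded independently of the policy.

Now take $M$-state policies whose losses tend to zero. Their rates lie in $\mathcal R(\lambda)$, so by uniqueness they converge to $r^*(\lambda)$. Normalize the coefficient vectors of their polynomials and pass to a convergent subsequence. The limit is the required relation. ∎

*Corollary 6, bounded cases.* If $f$ is piecewise linear, so is $F$. Interpolate linearly between optimal rates at the corners of $F$ and the endpoints of $\Lambda$. By concavity this curve is optimal, and Theorem 5(i) applies.

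For $\alpha$-fair utilities, $r^*$ is unique, continuous and strictly positive. It is characterized by
$$\sum_sw_s(r_s^*)^{-\alpha}(r_s-r_s^*)\le0\quad\text{for all }r\in\mathcal R(\lambda).$$
For rational $\alpha$ it is therefore semialgebraic. So $\Lambda$ splits into finitely many intervals, inside each of which $(\lambda,r^*)$ stays in the relative interior of one face of $\mathcal Y$.

On such an interval, $r^*$ is a critical point of $f$ on the slice at $\lambda$ of the affine hull of that face. The Hessian is negative definite, including at the endpoints. The implicit function theorem extends $r^*$ analytically past both endpoints. Thus $r^*$ is piecewise algebraic.

*Corollary 6, irrational $\alpha$.* For $s=1,2,3$, take positive power levels $s/10$ and $1$, and budget $3/10$. SU packets always succeed at either level. The PU succeeds exactly when it is assisted at power 1. Then $r_0=0$, $\hat\lambda=9/10$, and
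$$\mathcal R(\lambda)=\{r\ge0:\ r_1+r_2+r_3\le1-\lambda,\ \ r_1+2r_2+3r_3\le9-10\lambda\}.$$
Let $\Lambda$ contain $7/8$ in its interior. With equal weights, the optimum satisfies $r_s^{-\alpha}=\xi+s\zeta$, where $\xi,\zeta\ge0$ are the multipliers of the two constraints.

At $\lambda=7/8$ the optimal rates are equal, so $\xi>0$. Slightly above $7/8$, we still have $\xi>0$ by continuity. Also $\zeta>0$ there, since equal rates summing to $1-\lambda$ are infeasible. Both constraints are then tight, and the optimum is analytic.

Put $g=r_2/r_1$ and $h=r_2/r_3$. Then $g^\alpha+h^\alpha=2$. Neither function is constant, because $(9-10\lambda)/(1-\lambda)$ is not. On a subinterval, $g'$ and $h'$ have opposite signs, and differentiation gives
$$g^\alpha=\frac{2h'/h}{h'/h-g'/g}.$$
If the rates were algebraic, both $g$ and $g^\alpha$ would be algebraic. Then $x^\alpha$ would be an algebraic function of $x$. For irrational $\alpha$ this is impossible, since the powers $x^{i+j\alpha}$ are linearly independent. Theorem 5(ii) completes the proof. ∎

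## Appendix E: Proof of Theorem 8

### 1) Lower bound

Fix an integer $k\ge2$ and put $\beta=2k+6$. Take arrivals $A=B+Y$ with independent summands. Here $B$ is Bernoulli, and $\Pr\{Y=v\}=\omega v^{-\beta}$ for $v\ge1$. We vary $\lambda$ through the mean of $B$.

Choose $\omega>0$ and an interval around $\lambda^*$ so small that $\mathbb EA^2\le1$, the mean of $B$ stays away from 0 and 1, and $\lambda\le r_0-\kappa$ for some $\kappa>0$. The constants below may depend on $k$ and on these choices. They do not depend on the policy.

Suppose that slot 0 is idle, and fix any success probabilities in $[r_0,1]$ for slots $1,\dots,n$. Let $\mathcal E$ be the event that these $n$ slots are busy and slot $n+1$ is idle. Let $L(\lambda)=\Pr(\mathcal E)$. We claim that
$$|L^{(l)}(\lambda)|\le C\,L(\lambda)\qquad(l\le k),\tag{5}$$
uniformly in $n$ and the success probabilities. The case $n=0$ is immediate, so let $n\ge1$.

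Put $Z_0=A(0)$ and $Z_t=A(t)-S(t)$ for $t\ge1$. Define the events
$$\mathcal D_j=\{Z_0+\dots+Z_t>0\text{ for all }t<j\},\qquad \mathcal H_j=\{Z_t+\dots+Z_n<0\text{ for all }j<t\le n\}.$$
Let $W_j=Y_j-\sum_{t=0}^nZ_t$, which does not involve $Y_j$. For every $0\le j\le n$,
$$\mathcal E=\mathcal D_j\cap\mathcal H_j\cap\{Y_j=W_j\}.$$

Comparison with an i.i.d. walk of negative drift shows that $\Pr(\mathcal H_0)$ is bounded below. On $\mathcal H_0\cap\{B_0=0\}$ we have $1\le W_0\le n$. Hence $L\ge cn^{-\beta}$. It remains to show that the derivatives are $O(n^{-\beta})$.

Take a smooth $\psi:\mathbb R\to[0,1]$ that is 0 up to 1 and is 1 from 2 on. Put $\delta=\kappa/(4(\beta+k))$. Mark slot $j$ with probability $\psi(Y_j/(\delta n))$, and let $N$ count the marks. Then
$$L=\sum_j\mathbb E\big[\phi(W_j)\mathbf 1_{\mathcal D_j}\mathbf 1_{\mathcal H_j}\big]+\mathbb E\big[(1-N)\mathbf 1_{\mathcal E}\big],\tag{6}$$
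where $\phi(v)=\omega v^{-\beta}\psi(v/(\delta n))$. This function satisfies $|\phi^{(m)}|\le Cn^{-\beta-m}$ on $\mathbb R$ for $m\le k$.

An $l$th derivative in $\lambda$ is a sum, over ordered $l$-tuples of distinct slots, of expected mixed differences in the corresponding $B_t$. Fixing at most $k$ of the $B_t$ increases the expectation of a nonnegative variable by at most a constant factor.

*First term of (6).* Write $\mathbf 1_{\mathcal H_j}=1-\sum_{i=1}^{n-j}\mathbf 1_{\mathcal G_i}$. Here $\mathcal G_i$ is the event that the backward sums from slot $n$ first become nonnegative after $i$ terms. Let $\mathcal G_0$ be the sure event. The increments have bounded moments of order $2k+4$, so the Marcinkiewicz–Zygmund and Markov inequalities give
$$\Pr(\mathcal D_j)\le C(1+j)^{-k-2},\qquad \Pr(\mathcal G_i)\le C(1+i)^{-k-2}.$$
These two events are independent and involve only $i+j$ slots.

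Differences in $m$ of the other slots act only on $\phi$. They have size $O(n^{-\beta-m})$, and there are $O(n^m)$ choices of those slots. Therefore
$$\Big|\frac{d^l}{d\lambda^l}\mathbb E\big[\phi(W_j)\mathbf 1_{\mathcal D_j}\mathbf 1_{\mathcal G_i}\big]\Big|\le Cn^{-\beta}(1+i+j)^k\Pr(\mathcal D_j)\Pr(\mathcal G_i).$$
The sum over $i$ and $j$ is $O(n^{-\beta})$.

*Second term of (6).* Its derivatives are bounded by
$$Cn^k\big(\mathbb E[N(N-1)]+\Pr(\mathcal E,\,N=0)\big).$$
We have $\mathbb E[N(N-1)]=O(n^{4-2\beta})=O(n^{-\beta-k})$.

If $N=0$, all $Y_t$ are at most $2\delta n$. Let $Z_t'$ be $Z_t$ with $Y_t$ truncated at that value, and put $v=(\log n)/(4\delta n)$. For $t\ge1$,
$$\mathbb Ee^{vZ'_t}\le1-v\kappa+Cv^2\sqrt n ,$$
and the factor for $t=0$ is bounded. Hence
$$\Pr(\mathcal E,\,N=0)\le\Pr\Big\{\sum_tZ'_t\ge0\Big\}\le Cn^{-\kappa/(4\delta)}=Cn^{-\beta-k}.$$
This proves (5).

*From busy periods to policies.* Call a nonnegative function $g$ *$R$-regular* if $|g^{(l)}|\le R^lg$ for all $l\le k$. Convergent nonnegative sums preserve $R$. The constants add under products. A reciprocal multiplies $R$ by a factor that depends only on $k$.

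Observe an $M$-state policy at idle slots. Any given sequence of states and controls between two such slots has probability equal to a constant times one of the functions $L$. So the transition probabilities, mean step durations and mean rewards of the observed chain are $C$-regular. The durations are finite because $\lambda<r_0$. Each transition probability is either positive throughout the interval or identically zero.

The Markov chain tree theorem [4] expresses each entry of the Cesàro limit of a finite chain as a ratio of sums of weights of spanning forests. Each weight is a product of fewer than $M$ transition probabilities. The limiting probabilities $\pi_m$ from the initial state are therefore $O(M)$-regular.

With mean rewards $R_m$ and mean durations $T_m$, the utility is
$$U(\lambda)=\sum_{\mathcal C}\Big(\sum_{m\in\mathcal C}\pi_m\Big)\frac{\sum_{m\in\mathcal C}\pi_mR_m}{\sum_{m\in\mathcal C}\pi_mT_m},$$
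where $\mathcal C$ ranges over the reachable closed classes. Hence $|U^{(k)}|\le CM^k$.

Suppose that $|U-F|\le\varepsilon$, and let $\sigma>0$ be the drop in the slope of $F$ at $\lambda^*$. Take the $k$th difference on the points $\lambda^*-(k-1)h,\dots,\lambda^*,\lambda^*+h$. For $F$ and small $h$, its magnitude is $\sigma h$. So
$$\sigma h\le2^k\varepsilon+CM^kh^k.$$
The choice $h=2^{k+1}\varepsilon/\sigma$ gives $M\ge c\,\varepsilon^{-1+1/k}$. Since $k$ was arbitrary, the lower bound follows.

### 2) Upper bound

Let $\Lambda\subset(0,r_0)$. Give no assistance for a long geometric time, record whether the last slot is busy, and flush. By the flow equation in Appendix D, this computes $c=\lambda/r_0$.

Let $0=\lambda_0<\dots<\lambda_q=r_0$ consist of the endpoints and the corners of $F$ on $[0,r_0]$. Let $x_j\in\mathcal X$ be optimal at $\lambda_j$.

We use a variant of Samaniego's randomized counter [15]. Its positions $y$ carry nondecreasing labels $\ell_y$. Each interior $\lambda_j$ appears $m$ times, and each endpoint appears once. Put $c_y=\ell_y/r_0$. In one step, toss the coin $c$. On heads, move up with probability $1-c_y$. On tails, move down with probability $c_y$. Stopping after a long geometric number of steps computes the stationary law $\pi$ with $O(m)$ states.

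The drift at $y$ is $c-c_y$, so $\mathbb E_\pi\ell=\lambda$. Suppose that $\lambda\le\lambda_j$ for an interior $j$. By detailed balance, $\pi$ is nonincreasing along the block labeled $\lambda_j$. The top position $y^*$ of that block therefore has mass at most $1/m$. Stationarity of $(y-y^*)^+$ gives
$$\mathbb E_\pi(\ell-\lambda_j)^+\le\sum_{y>y^*}\pi_y(\ell_y-\lambda)=r_0\,\pi_{y^*}\,c\,(1-c_{y^*})\le1/m.$$
Symmetrically, $\mathbb E_\pi(\lambda_j-\ell)^+\le1/m$ when $\lambda\ge\lambda_j$. On $[0,r_0]$, the function $F$ is affine apart from finitely many multiples of $(\lambda-\lambda_j)^+$. It follows that $\mathbb E_\pi F(\ell)\ge F(\lambda)-C/m$.

Let $w_j$ be the stationary probability of the label $\lambda_j$, and put $x_j'=(1-\eta)x_j+\eta x^\circ(\lambda_j)$. By rejection sampling, draw $j$ with probability $w_j\lambda_j/\lambda$. Independently, draw $j'$ with probability proportional to $w_{j'}$ times the idle mass of $x'_{j'}$. Run the memoryless policy that has the busy control distribution of $x'_j$ and the idle control distribution of $x'_{j'}$.

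Every such policy is stable, since $\lambda<r_0$. The cycle argument of Appendix D gives the limiting frequencies $\sum_jw_jx'_j$. These have uniform slack in the power budgets and lose $O(1/m+\eta)$ in utility. Taking $m$ of order $1/\varepsilon$ and $\eta$ of order $\varepsilon$ completes the proof. ∎

## References

[1] N. D. Chatzidiamantis, E. Matskani, L. Georgiadis, I. Koutsopoulos, and L. Tassiulas, "Optimal primary-secondary user cooperation policies in cognitive radio networks," arXiv:1307.5613.

[2] R. Urgaonkar and M. J. Neely, "Opportunistic cooperation in cognitive femtocell networks," *IEEE J. Sel. Areas Commun.*, vol. 30, no. 3, 2012.

[3] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, 1970.

[4] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Trans. Inf. Theory*, vol. 32, no. 6, 1986.

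[5] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[6] E. Mossel and Y. Peres, "New coins from old: Computing with unknown bias," *Combinatorica*, vol. 25, 2005.

[7] K. Xu and Y. Zhong, "Information and memory in dynamic resource allocation," arXiv:1904.08365.

[8] R. Hassin and L. Ravner, "Using memory to control admission to unobservable queues," arXiv:2606.02464.

[9] L. Peshkin, N. Meuleau, and L. P. Kaelbling, "Learning policies with external memory," in *Proc. ICML*, 1999.

[10] K. Etessami, D. Wojtczak, and M. Yannakakis, "Quasi-birth-death processes, tree-like QBDs, probabilistic 1-counter automata, and pushdown systems," *Perform. Eval.*, vol. 67, 2010.

[11] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, vol. 8, no. 5, 2000.

[12] O. Babelon, D. Bernard, and M. Talon, *Introduction to Classical Integrable Systems*. Cambridge University Press, 2003.

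[13] G. Latouche and V. Ramaswami, *Introduction to Matrix Analytic Methods in Stochastic Modeling*. SIAM, 1999.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[15] F. J. Samaniego, "Estimating a binomial parameter with finite memory," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
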